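# Optimal Ensemble Size for Handling All Singular Covariance Matrices with the Same Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular covariance matrix acquires a regularized inverse if one compresses it with several random projections, inverts the small matrices, and averages. Existing bounds on the number of projections require the matrix to be fixed before the projections are drawn. This requirement fails when data are compressed once and then reweighted by an iterative algorithm. We prove that one draw of $\mathcal O(d/\epsilon^2)$ Gaussian projections, after light trimming, reproduces the infinite ensemble to relative error $\epsilon$ simultaneously for all $d\times d$ covariance matrices away from the interpolation threshold. Neither the rank nor the condition number needs to be bounded. The order $d/\epsilon^2$ is optimal, and for projection dimensions up to $\epsilon\sqrt d$ no other projections or aggregation rule can improve it. With no assumption at all on the matrix, we also bound the number of members that it can mislead, with an asymptotically exact constant.

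*Keywords:* Singular covariance; precision matrix; random projections; uniform convergence; Gaussian comparison.

*Mathematics Subject Classification 2020:* 15B52, 60G15, 68W20

## 1. Introduction

Discriminant analysis, least squares and Gaussian mixture fitting all need the inverse of a covariance matrix, and this inverse does not exist when the dimension exceeds the sample size. Marzetta, Tucci and Simon [17] proposed to regularize by random compression. Given a positive semi-definite $d\times d$ matrix $M$, a number $\tau\ge0$, and a $k\times d$ matrix $R$ with i.i.d. $\mathcal N(0,1)$ entries, let

$$T_R(M,\tau)=R^T(RMR^T+\tau I_k)^{-1}R,\qquad \mathrm{cov}_k^-(M,\tau)=\mathbb E\,T_R(M,\tau).\tag{1.1}$$

Their proposal is the case $\tau=0$, in which we omit the second argument. It underlies ensembles of linear discriminants [8] and of regressors [21]. The loaded version, with $\tau>0$, is used in parallel Newton methods [19]. An implementation draws independent copies $R_1,\dots,R_m$ of $R$ and computes

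$$\widehat{\mathrm{cov}}_k^-(M,\tau)=\frac1m\sum_{i\in\mathcal I}T_{R_i}(M,\tau).\tag{1.2}$$

The *plain* ensemble has $\mathcal I=\{1,\dots,m\}$. Kabán [15] asked how large $m$ must be, and showed that $m=\mathcal O(d)$ suffices for a fixed $M$.

One attraction of the method is that the $i$-th processor only needs the compression $R_iX$ of the data matrix $X$. From this it can form $R_iMR_i^T$ for any weighted covariance $M=X\Omega X^T$. However, in the EM algorithm, reweighted least squares and Newton's method, the weights $\Omega$ depend on earlier outputs of the ensemble. Then $M$ depends on the projections, and a guarantee for fixed $M$ no longer applies. Drawing fresh projections requires returning to the uncompressed data. We therefore ask how large $m$ must be for a single ensemble to be accurate for all $M$ at once.

For the plain ensemble with $\tau=0$, no $m$ is large enough. If $M$ projects onto the hyperplane orthogonal to a row of $R_1$, then $R_1MR_1^T$ is singular. A small modification turns out to be sufficient. The *$\epsilon$-trimmed* ensemble omits from $\mathcal I$ the $\lceil\epsilon^2m\rceil$ members with the smallest values of $\lambda_{\min}(R_iMR_i^T)$. This rule only uses the compressed matrices.

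### 1.1. Context and summary of main results

Fix a subspace $L\subseteq\mathbb R^d$ of dimension $\rho\geq1$, and let $\mathcal M_L$ be the set of positive semi-definite matrices with range in $L$. One may take $L$ to be the span of the data, or all of $\mathbb R^d$. For $p=1,2$ and $\gamma>0$, write

$$\mathrm{df}_p(M,\gamma)=\mathrm{Tr}\,[M^p(M+\gamma I)^{-p}].$$

**Definition 1.1.** Let $0<\delta<1$. The pair $(M,\tau)$ is *$\delta$-regular* if some $\gamma>0$, necessarily unique, satisfies

$$\mathrm{df}_1(M,\gamma)+\tau/\gamma=k,\qquad \mathrm{df}_2(M,\gamma)\le(1-\delta)k.\tag{1.3}$$

LeJeune et al. [16] showed that $T_R(M,\tau)$ is asymptotically equivalent to the ridge inverse $(M+\gamma I)^{-1}$ with this $\gamma$. We always have $\mathrm{df}_2<k$, and regularity keeps us away from the interpolation threshold $\mathrm{df}_2=k$.

Every $M$ is regular under any loading with $\tau\ge\delta k\gamma$. Without loading, it suffices that the decreasingly ordered eigenvalues satisfy $0<\lambda_{\lceil k/2\rceil}\le\kappa\lambda_{2k}$. Indeed, eq. (1.3) forces $\lambda_{2k}\le\gamma$, and the eigenvalues from index $\lceil k/2\rceil$ onwards contribute at least $k/2$ to $\mathrm{df}_1$, so $\delta=1/(2+2\kappa)$ works. This covers bounded condition numbers, power law spectra, and fewer than $k/2$ arbitrarily large outliers.

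The existing ensemble size bounds concern one matrix at a time. The bound of [15] is $\mathcal O(d/\epsilon^{2+a})$ for any $a>0$, in expected spectral norm. It assumes a bounded condition number on the range of $M$, and a rank that exceeds $k$ by a logarithmic margin. For loaded ensembles with $\mathrm{df}_1\le2k/3$ and $k\ge C/\epsilon^2$, Romanov, Zhang and Pilanci [19] approximate the ridge inverse with $\mathcal O(d\log d/(k\epsilon^2))$ members.

Uniform guarantees are known in neighbouring problems. Most of $\mathcal O(d)$ sketches preserve the length of any given vector, even an adaptively chosen one [5]. Subspace designs [11] and their robust versions [2] limit the number of maps that degenerate on a common subspace. Randomizing channels [3,13] approximate a linear map of $M$ uniformly. We know of no uniform result for the nonlinear and unbounded map in eq. (1.1).

Our results are as follows. They are stated formally in Theorems 4.1, 5.1 and 6.1 and Proposition 6.1.

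- **Misled members.** Take any $M\in\mathcal M_L$, any vector $x$, and $\gamma$ with $\mathrm{df}_1(M,\gamma)=r\ne k$. At most about $(\sqrt{r\rho}+2\sqrt d)^2/(\sqrt k-\sqrt r)^2$ members place $x^TT_{R_i}(M)x$ on the wrong side of $x^T(M+\gamma I)^{-1}x$. For $L=\mathbb R^d$ the leading constant is exact.

- **Uniform ensemble size.** Suppose $k\ge C\log(1/\epsilon)$ and $m\ge C(\rho+d/k)/\epsilon^2$, where $C$ depends only on $\delta$. Then the trimmed ensemble lies within a factor $1\pm\epsilon$ of $\mathrm{cov}_k^-(M,\tau)$, in the semi-definite order, for all $\delta$-regular pairs with $M\in\mathcal M_L$.

- **Optimality.** For $L=\mathbb R^d$ and $C\log(1/\epsilon)\le k\le c\epsilon d$, the least number of $k$-dimensional compressions from which any method can give this guarantee is $\Theta(\min\{d/\epsilon^2,\,d^2/k^2\})$.

Thus a linear ensemble size, which [15] obtained for one matrix, serves all regular matrices simultaneously. When $\rho\le d/k$, our uniform bound is $\mathcal O(d/(k\epsilon^2))$, which is below both of the bounds above.

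## 2. Tools

We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and nuclear norms. The positive constants $c,C$ may change from line to line. They are absolute, except in Sections 3 and 5 and the Appendix, where they may depend on $\delta$.

### 2.1. Standard Gaussian results

**(G1) Concentration and isoperimetry** [22]. Let $G$ be a standard Gaussian vector. For a 1-Lipschitz function $F$, each one-sided deviation of $F(G)$ from its mean by more than $t$ has probability at most $e^{-t^2/2}$. If $\Pr\{G\in\mathcal A\}\ge1/2$, then $\Pr\{\mathrm{dist}(G,\mathcal A)>t\}\le e^{-t^2/2}$.

**(G2) Gaussian matrices** [6,22]. Let $V$ be an $n\times j$ standard Gaussian matrix, and let $\Sigma$ be diagonal with $\|\Sigma\|\le1$. Then

$$\mathbb E\|V\Sigma\|\le\|\Sigma\|_F+\sqrt n,\qquad \mathbb E\min_{|u|=1}|V^Tu|\ge\sqrt j-\sqrt n,$$

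$$\mathbb E\|V\Sigma V^T-\mathrm{Tr}(\Sigma)I\|\le C(\sqrt n\,\|\Sigma\|_F+n).$$

The last bound is Bernstein's inequality on a $1/4$-net of the sphere. We combine the first two with the following inequality, valid for every matrix $B$ with $n$ rows:

$$\|B\|_F\min_{|u|=1}|V^Tu|\le\|V^TB\|_F\le\|B\|_F\|V\|.\tag{2.1}$$

**(G3) Gordon's inequality** [9]. Let $X_{uv},Y_{uv}$ be finite centred Gaussian arrays. Suppose $\mathbb EX_{uv}X_{u'v'}\ge\mathbb EY_{uv}Y_{u'v'}$ for all indices, with equality when $u=u'$. Then $\mathbb E\min_u\max_vX_{uv}\ge\mathbb E\min_u\max_vY_{uv}$.

**(G4) The Maurey–Pisier inequality** [18]. For finitely many Lipschitz functions $F_\theta$ and independent standard Gaussian vectors $G,G'$,

$$\mathbb E\max_\theta|F_\theta(G)-\mathbb EF_\theta(G)|\le\frac\pi2\,\mathbb E\max_\theta|\langle\nabla F_\theta(G),G'\rangle|.$$

**(G5) Generic chaining** [20]. If a centred Gaussian process on $\Theta$ has $L_2$ increments at most $\Delta(\theta,\theta')$, then $\mathbb E\sup|X_\theta-X_{\theta'}|\le C\gamma_2(\Theta,\Delta)$. Talagrand's functional $\gamma_2$ satisfies

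$$\gamma_2(\Theta,\Delta_1+\Delta_2)\le C\gamma_2(\Theta,\Delta_1)+C\gamma_2(\Theta,\Delta_2),\qquad \gamma_2(\Theta,\Delta)\le C\int_0^\infty\sqrt{\log N(\Theta,\Delta,s)}\,ds,$$

where $N$ denotes covering numbers. For a subset of Euclidean space, $\gamma_2(\Theta,|\cdot|)\le C\,\mathbb E\sup_{\theta}\langle G,\theta\rangle$.

### 2.2. A counting device

The next lemma replaces each projection $R_i$ by a single Gaussian vector. It is an ensemble version of Gordon's escape theorem [10]. The blockwise pair of processes in its proof also appears in [1,7].

Let $\mathcal K$ be a family of non-empty compact subsets of $B_2$, and put $\sigma_K(h)=\max\{0,\max_{b\in K}h^Tb\}$. For independent standard Gaussian vectors $h_1,\dots,h_j$, define

$$w^+=\mathbb E\sup_{K\in\mathcal K}\Big(\frac1j\sum_{i=1}^j\sigma_K(h_i)^2\Big)^{1/2}.$$

Define $w^-$ in the same way, with an infimum.

**Lemma 2.1.** *Let $1\le j\le m$ and $s>0$. Each of the following holds with probability at least $1-(em/j)^je^{-js^2/2}$.*

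*(i) Provided all sets in $\mathcal K$ lie on the unit sphere, for every $K\in\mathcal K$ fewer than $j$ indices satisfy*
$$\min_{b\in K}|R_ib|<\sqrt k-w^+-2-s.$$

*(ii) For every $K\in\mathcal K$, fewer than $j$ indices satisfy*
$$\min_{|y|=1}\sigma_K(R_i^Ty)<w^--\sqrt k-1-s.$$

**Proof.** By approximation in the Hausdorff metric, we may treat all index sets as finite. Let $z\in\mathbb R^j$ and $g=(g_1,\dots,g_j)\in(\mathbb R^k)^j$ be further independent standard Gaussian vectors. Consider the processes

$$X=\sum_{i=1}^j\big(y_i^TR_ib_i+z_i|y_i||b_i|\big),\qquad Y=\sum_{i=1}^j\big(|b_i|\,g_i^Ty_i+|y_i|\,h_i^Tb_i\big),$$

indexed by $(y_i,b_i)_{i\le j}$. The covariance of $X$ minus that of $Y$ equals

$$\sum_i\big(|y_i||y_i'|-y_i^Ty_i'\big)\big(|b_i||b_i'|-b_i^Tb_i'\big).$$

This is non-negative, and it vanishes if $y=y'$ or $b=b'$. So (G3) applies with either group of variables as the outer index.

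For (i), minimize over $K$ and $b_i\in K$, and maximize over $\sum_i|y_i|^2\le1$. We have

$$\max X\le\Big(\sum_i|R_ib_i|^2\Big)^{1/2}+|z|,\qquad \max Y\ge|g|-\Big(\sum_i\sigma_K(-h_i)^2\Big)^{1/2}.$$

Since $\mathbb E|g|\ge\sqrt{jk}-1$ and $\mathbb E|z|\le\sqrt j$, it follows that

$$\mathbb E\inf_K\Big(\sum_{i\le j}\min_{b\in K}|R_ib|^2\Big)^{1/2}\ge\sqrt j\,(\sqrt k-w^+-2).$$

For (ii), minimize over $K$ and unit vectors $y_i$. Maximize over $b_i=a_iv_i$, where $v_i\in K$, $a_i\ge0$ and $\sum_ia_i^2\le1$. Now

$$\max X\le\Big(\sum_i\sigma_K(R_i^Ty_i)^2\Big)^{1/2}+|z|,\qquad \max Y\ge\Big(\sum_i\sigma_K(h_i)^2\Big)^{1/2}-|g|.$$

Therefore

$$\mathbb E\inf_K\Big(\sum_{i\le j}\min_{|y|=1}\sigma_K(R_i^Ty)^2\Big)^{1/2}\ge\sqrt j\,(w^--\sqrt k-1).$$

Both infima are 1-Lipschitz functions of $(R_1,\dots,R_j)$. Apply (G1) with $t=s\sqrt j$, and take a union bound over the at most $(em/j)^j$ sets of $j$ indices. □

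### 2.3. Uniform bounds on compressed matrices

**Lemma 2.2.** *Let $0<\eta\le1/2$, $k\ge\log(1/\eta)$, $\eta^2m\ge\rho+d/k$ and $j=\lceil\eta^2m\rceil$. With probability at least $1-3e^{-jk}$, the following all hold.*

*(i) For every $b\in\mathbb R^d$ and every set $J$ of at most $j$ indices, $\sum_{i\in J}|R_ib|^2\le Cjk|b|^2$.*

*(ii) For every matrix $B$ with columns in $L$, fewer than $j$ indices satisfy $\|R_iB\|>C(\|B\|_F+\sqrt k\|B\|)$.*

*(iii) For every symmetric $W$ with range in $L$ and $\|W\|_1\le4k$, the numbers*
$$a_i(W)=\min\{1,\ \|R_iWR_i^T-\mathrm{Tr}(W)I_k\|/k\}$$
*satisfy*
$$\Big(\frac1m\sum_{i=1}^ma_i(W)^2\Big)^{1/2}\le C\Big(\eta+\frac{\|W\|_F}{\sqrt k}+\|W\|\Big).$$

**Proof.** There are at most $(e/\eta^2)^j\le e^{3jk}$ sets $J$ of size $j$. Stacking the members of $J$ gives a $jk\times d$ Gaussian matrix with $d\le jk$. By (G1) and (G2), all these matrices have norm at most $C\sqrt{jk}$, except with probability $e^{-jk}$. This proves (i).

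For the rest, restrict the $R_i$ to $L\cong\mathbb R^\rho$. Let $\mathcal Y$ be a $1/4$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points.

For fixed $J$ and $y_i\in\mathcal Y$, the $\rho\times j$ matrix $V$ with columns $R_i^Ty_i$, $i\in J$, is standard Gaussian. It has norm at most $4\sqrt j$ with probability at least $1/2$. By isoperimetry and a union bound, except with probability $e^{-jk}$, every such matrix splits as $V=V_0+V_1$ with $\|V_0\|\le4\sqrt j$ and $\|V_1\|_F\le C\sqrt{jk}$. Consequently

$$\|B^TV\|_F\le C\sqrt j\,(\|B\|_F+\sqrt k\|B\|).$$

Choosing each $y_i$ so that $|B^TR_i^Ty_i|\ge\frac34\|R_iB\|$ proves (ii).

For (iii), let $V$ have all $m$ columns $v_i=R_i^Ty_i$, and let $\Sigma$ be diagonal with entries in $\eta\mathbb Z\cap[-1,1]$. There are at most $e^{5mk}$ choices of $(y_i)$ and $\Sigma$. Put $\alpha=\|\Sigma\|_F/\sqrt m$, and recall that $\rho\le\eta^2m$. By (G2), Markov's inequality and isoperimetry, except with probability $e^{-mk}$, every choice admits a splitting $V=V_0+V_1$ with

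$$\|V_0\Sigma\|\le C\sqrt m(\alpha+\eta),\quad \|V_0\Sigma V_0^T-\mathrm{Tr}(\Sigma)I\|\le Cm\eta(\alpha+\eta),\quad \|V_1\|_F\le C\sqrt{mk}.$$

Given $W$, write $\beta=\|W\|_F/\sqrt k+\|W\|$. Choose $y_i\in\mathcal Y$ with $|v_i^TWv_i-\mathrm{Tr}\,W|\ge ka_i(W)/2$. Set $\Sigma_{ii}=0$ at the indices that are exceptional in (ii) for $B=W$. Elsewhere, let $|\Sigma_{ii}|$ be $a_i(W)$ rounded down to a multiple of $\eta$, and give it the sign of $v_i^TWv_i-\mathrm{Tr}\,W$.

By (ii), $\|WV\Sigma\|_F\le C\sqrt{mk}\,\alpha\beta$. Also $\|WV_0\Sigma\|_F\le\|W\|_F\|V_0\Sigma\|$. Hence

$$\begin{aligned}\tfrac12mk\alpha^2&\le\langle W,\,V\Sigma V^T-\mathrm{Tr}(\Sigma)I\rangle\\&=\langle W,\,V_0\Sigma V_0^T-\mathrm{Tr}(\Sigma)I\rangle+\langle WV_0\Sigma+WV\Sigma,\,V_1\rangle\\&\le Cmk(\eta+\beta)(\alpha+\eta).\end{aligned}$$

Thus $\alpha\le C(\eta+\beta)$. The rounding and the exceptional indices each add at most $\eta$ to the root mean square. □

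## 3. Reductions

We use the variational formula

$$x^TT_R(M,\tau)x=\min_w\Big\{|w|^2+\frac{|R(x-M^{1/2}w)|^2}{\tau}\Big\}.\tag{3.1}$$

For $\tau=0$, the second term is read as the constraint $R(x-M^{1/2}w)=0$. If $RMR^T$ is singular, eq. (3.1) defines the left side as a value in $[0,\infty]$.

Our first reduction turns the comparison with a ridge inverse into a question that Lemma 2.1 can answer.

**Lemma 3.1 (Comparison with ridge).** *Let $M\succeq0$, $\gamma>0$, $x\ne0$ and $q=x^T(M+\gamma I)^{-1}x$. The ellipsoid $\mathcal B=\{x-M^{1/2}w:|w|^2\le q\}$ does not contain the origin. Let $K=\{b/|b|:b\in\mathcal B\}$ and $S=[M(M+\gamma I)^{-1}]^{1/2}$. There is a unit vector $u$ such that*

$$\big|\sigma_K(h)-|Sh|\big|\le2|h^Tu|\quad\text{for all }h.\tag{3.2}$$

*If $x^TT_R(M)x\le q$, then $\min_{b\in K}|Rb|=0$. Otherwise $\min_{|y|=1}\sigma_K(R^Ty)=0$.*

**Proof.** By scaling, take $\gamma=1$. Put $b_0=(M+I)^{-1}x$, and substitute $w=M^{1/2}b_0-(M+I)^{-1/2}z$. Expanding gives

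$$x-M^{1/2}w=b_0+Sz,\qquad |w|^2+|b_0+Sz|^2=q+|z|^2.$$

Thus $\mathcal B=\{b_0+Sz:|z|\le|b_0+Sz|\}$, which excludes the origin because $b_0\neq0$. After normalizing, $K$ is exactly the set of unit vectors of the form $tb_0+Sz$ with $t>0$ and $|z|\le1$.

Since $\|S\|<1$, every $z\in B_2$ occurs with some $t>0$. Moreover, we always have $t|b_0|\le2$. This gives eq. (3.2) with $u=b_0/|b_0|$.

By eq. (3.1), $x^TT_R(M)x\le q$ if and only if $0\in R\mathcal B$. If this fails, a unit vector $y$ separates the origin from the compact convex set $R\mathcal B$, so $y^TRb<0$ on $\mathcal B$. □

Our second reduction removes the large eigenvalues from the parameter set. Let $(M,\tau)$ be $\delta$-regular with $M\in\mathcal M_L$. By homogeneity we may assume

$$\gamma=1,\qquad x^T(M+I)^{-1}x=1.\tag{3.3}$$

Then $\tau\le k$, and fewer than $2k$ eigenvalues of $M$ exceed 1. Write

$$M=A+UD^{-1}U^T,$$

where the columns of $U$ are orthonormal eigenvectors for these eigenvalues, the diagonal matrix $D$ holds their reciprocals, and $A$ is the rest of the spectral decomposition. Pad $U$ with zero columns and $D$ with ones, so that $D$ is $2k\times2k$. With $v=U^Tx$, define

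$$b=x-Uv,\quad \zeta=Dv,\quad \mu=v^TDv,\quad a=\frac{\mathrm{Tr}\,A+\tau}k,\qquad\theta=(A,U,D,b,\zeta,\mu,a).$$

Eqs. (1.3) and (3.3) give $\mathrm{Tr}\,A+\tau\le2k$ and $|b|^2+\mu\le2$. Hence each component of $\theta$ has norm at most 2. Let $\Theta$ be the set of all tuples obtained in this way.

Put $Z=R/\sqrt k$ and $f_\theta(Z)=x^TT_R(M,\tau)x$, and define

$$P=ZAZ^T+\frac\tau kI,\qquad \Gamma=\begin{bmatrix}P&ZU\\U^TZ^T&-D\end{bmatrix},\qquad\xi=\begin{bmatrix}Zb\\\zeta\end{bmatrix}.$$

**Lemma 3.2 (Bounded coordinates).** *If $\Gamma$ is invertible and $(y,w)=\Gamma^{-1}\xi$, then*

$$f_\theta(Z)=\mu+\xi^T\Gamma^{-1}\xi,\qquad\nabla f_\theta(Z)=2y\,(b-AZ^Ty-Uw)^T.\tag{3.4}$$

*Moreover, whenever the denominator is positive,*

$$f_\theta(Z)\le4+\frac{2|Rb|^2}{\lambda_{\min}(RMR^T+\tau I)}.\tag{3.5}$$

**Proof.** The upper left block of $\Gamma^{-1}$ is $(ZMZ^T+\tau I/k)^{-1}$. So $f_\theta$ is the quadratic form of $\Gamma^{-1}$ at the vector $(Zx,0)=\xi+\Gamma(0,v)$. Expanding gives $\xi^T\Gamma^{-1}\xi+2\mu-\mu$, and differentiating gives the gradient.

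For eq. (3.5), split $x=Uv+b$. Taking $w=UD^{1/2}v$ in eq. (3.1) shows that the quadratic form of $T_R$ at $Uv$ is at most $\mu\le2$. □

We will also use the matrices $H=M(M+I)^{-1}$ and $H_+=2H-H^2$. Comparing eigenvalues and using eq. (1.3), we obtain

$$M\succeq A+UU^T\succeq\tfrac12H_+,\qquad0\preceq H_+\preceq I,\qquad\mathrm{Tr}\,H_+\ge(1+\delta)k-2\tau.\tag{3.6}$$

**Lemma 3.3 (Moments).** *If $k\ge C$, then $\mathbb Ef_\theta(Z)\ge c$ and $\mathbb Ef_\theta(Z)^2\le C$ for all $\theta\in\Theta$.*

The proof is in the Appendix.

## 4. Main Result for Individual Members

This section requires no regularity.

**Theorem 4.1 (Number of misled members).** *Let $r>0$ and $1\le j\le m$ satisfy*

$$|\sqrt k-\sqrt r|>\frac{\sqrt{r\rho}+2\sqrt d}{\sqrt j}+4+\sqrt{2\log(e^2m/j)}.\tag{4.1}$$

*With probability at least $1-e^{-j}$, the following holds for all $M\in\mathcal M_L$, $\gamma>0$ and $x\ne0$.*

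*(i) If $\mathrm{df}_1(M,\gamma)\le r<k$, then fewer than $j$ members satisfy $x^TT_{R_i}(M)x\le x^T(M+\gamma I)^{-1}x$.*

*(ii) If $\mathrm{df}_1(M,\gamma)\ge r>k$, then fewer than $j$ members satisfy $x^TT_{R_i}(M)x>x^T(M+\gamma I)^{-1}x$.*

**Proof.** Let $\mathcal K$ consist of the sets from Lemma 3.1 for all admissible $(M,\gamma,x)$. Each matrix $S$ has range in $L$ and satisfies $\|S\|_F^2=\mathrm{df}_1(M,\gamma)$. Apply eq. (2.1) and (G2) to the matrix with columns $h_i$, in dimension $\rho$ for $S$ and in dimension $d$ for $u$. In the two cases respectively, eq. (3.2) yields

$$w^+\le\sqrt r+2+\frac{\sqrt{r\rho}+2\sqrt d}{\sqrt j},\qquad w^-\ge\sqrt r-2-\frac{\sqrt{r\rho}+2\sqrt d}{\sqrt j}.$$

Take $s=\sqrt{2\log(e^2m/j)}$ in Lemma 2.1. The failure probability is at most $e^{-j}$, and eq. (4.1) makes the relevant threshold positive. By Lemma 3.1, each member counted in the theorem has the value zero in Lemma 2.1, so it is exceptional there. □

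**Remark 4.1.** In case (i), the plain ensemble satisfies $\widehat{\mathrm{cov}}_k^-(M)\succeq(1-j/m)(M+\gamma I)^{-1}$ for every admissible $M$ and $\gamma$.

**Remark 4.2.** Take $j=\lceil m/2\rceil$ and $r=(1\pm\epsilon)k$ with $0<\epsilon<1$. Suppose $k\ge C/\epsilon^2$ and $m\ge C(\rho+d/k)/\epsilon^2$. Then, for every $x$ and every $M\in\mathcal M_L$ of rank above $(1+\epsilon)k$, the median of the $x^TT_{R_i}(M)x$ lies between the ridge values with $(1-\epsilon)k$ and $(1+\epsilon)k$ degrees of freedom.

## 5. Main Result for the Ensemble Average

**Theorem 5.1 (Uniform ensemble size).** *For every $\delta\in(0,1)$ there is a constant $C_1$ with the following property. Let $0<\epsilon\le1/C_1$ and*

$$k\ge C_1\log\frac1\epsilon,\qquad m\ge\frac{C_1}{\epsilon^2}\Big(\rho+\frac dk\Big).$$

*With probability at least $1-C_1e^{-\epsilon^2mk/C_1}$, the $\epsilon$-trimmed ensemble satisfies*

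$$(1-\epsilon)\,\mathrm{cov}_k^-(M,\tau)\preceq\widehat{\mathrm{cov}}_k^-(M,\tau)\preceq(1+\epsilon)\,\mathrm{cov}_k^-(M,\tau)\tag{5.1}$$

*simultaneously for all $\delta$-regular pairs $(M,\tau)$ with $M\in\mathcal M_L$. On the same event, the plain ensemble satisfies eq. (5.1) for all such pairs with $\tau\ge\delta k\gamma$.*

In particular, $\|\widehat{\mathrm{cov}}_k^--\mathrm{cov}_k^-\|\le\epsilon\|\mathrm{cov}_k^-\|$, which is the error criterion of [15].

The plan is to show that $\Theta$ has squared complexity of order $\rho k+d$, whatever the rank of $M$, while each member fluctuates on the scale $1/\sqrt k$. For every $\theta$ a few members behave badly. We allow for this by extending $f_\theta$ from a good set, with no continuity in $\theta$ required of the extension.

Set $\eta=c_1\epsilon$, $j=\lceil\eta^2m\rceil$ and $Z_i=R_i/\sqrt k$. The number $c_1\le1/2$ is chosen at the end, and the constants $c,C$ do not depend on it. By taking $C_1$ large in terms of $c_1$, we may assume that $\eta^2m/(\rho+d/k)$ and $k/\log(1/\eta)$ exceed any required constant. Define the open set

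$$\mathcal G_\theta=\{Z:\ \Gamma\text{ is invertible, and }\ \|\Gamma^{-1}\|,\ \|ZA^{1/2}\|,\ \|ZU\|,\ |Zb|<C_0\}.$$

**Lemma 5.1.** *For a suitable $C_0=C_0(\delta)$, with probability at least $1-Ce^{-cjk}$ the following holds for all $\theta\in\Theta$. All but at most $5j$ indices satisfy $Z_i\in\mathcal G_\theta$, and all but at most $j$ satisfy $\lambda_{\min}(R_iMR_i^T+\tau I)\ge ck$.*

We prove this lemma after the theorem.

**Proof of Theorem 5.1.** Let $\mathcal E$ be the event on which the conclusions of Lemmas 2.2 and 5.1 hold. Then $\Pr\{\mathcal E^c\}\le Ce^{-cjk}\le\eta^2$.

*Step 1: Lipschitz extension.* For $Z,Z'\in\mathcal G_\theta$, we have $\|ZAZ^T-Z'AZ'^T\|\le2C_0\|Z-Z'\|$. Thus $\Gamma$ and $\xi$ change by at most $C\|Z-Z'\|$. By eq. (3.4) and the identity

$$\Gamma^{-1}-\Gamma'^{-1}=\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1},\tag{5.2}$$

$f_\theta$ is bounded by $C$ on $\mathcal G_\theta$, and is $C$-Lipschitz there in the Frobenius norm. Extend it to a $C$-Lipschitz function $\tilde f_\theta:\mathbb R^{k\times d}\to[0,C]$, and set $\nabla\tilde f_\theta=0$ where the gradient does not exist. Since $\mathcal G_\theta$ is open, $\nabla\tilde f_\theta=\nabla f_\theta$ on $\mathcal G_\theta$.

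*Step 2: Increments in $\theta$.* Let $\Delta=\Delta_1+\Delta_2$, where $\Delta_1(\theta,\theta')=\|A-A'\|_F/\sqrt k$, and $\Delta_2$ is the sum of the spectral or Euclidean distances between the seven components. We claim that on $\mathcal E$, for all $\theta,\theta'$,

$$\frac1m\sum_{i=1}^m\Big(|\tilde f_\theta(Z_i)-\tilde f_{\theta'}(Z_i)|^2+\|\nabla\tilde f_\theta(Z_i)-\nabla\tilde f_{\theta'}(Z_i)\|_F^2\Big)\le C(\Delta(\theta,\theta')+\eta)^2.\tag{5.3}$$

By Lemma 5.1 and Lemma 2.2(i)–(ii), all but $Cj$ indices satisfy $Z_i\in\mathcal G_\theta\cap\mathcal G_{\theta'}$ and

$$\|Z_i(A-A')\|+\|Z_i(U-U')\|+|Z_i(b-b')|\le C\Delta.$$

The excluded indices contribute at most $Cj/m\le C\eta^2$, because the extensions and their gradients are bounded.

For the other indices, $|\xi-\xi'|\le C\Delta$ and

$$P-P'=\frac{R_i(A-A')R_i^T-\mathrm{Tr}(A-A')I}{k}+(a-a')I.$$

By eq. (5.2), and since both vectors are bounded, $|(y,w)-(y',w')|\le C(\Delta+a_i(A-A'))$. By eq. (3.4), the values and the gradients differ by at most a constant times the same quantity. As $\|A-A'\|_1\le4k$, Lemma 2.2(iii) gives eq. (5.3).

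*Step 3: Complexity of $\Theta$.* For a $\rho\times\rho$ standard Gaussian matrix $G$, we have $\mathbb E\sup_A\langle G,A\rangle\le2k\,\mathbb E\|G\|\le4k\sqrt\rho$. Hence $\gamma_2(\Theta,\Delta_1)\le C\sqrt{\rho k}$ by (G5).

For $0<s\le1$, the matrix $A$ has at most $2k/s$ eigenvalues above $s$. It therefore lies within spectral distance $s$ of some $BB^T$, where $B$ is $\rho\times\lfloor2k/s\rfloor$ and $\|B\|\le1$. The other components of $\theta$ lie in balls of radius 2 with total dimension at most $C(\rho k+d)$. The volumetric bound gives

$$\log N(\Theta,\Delta_2,Cs)\le C(\rho k+d)\,s^{-1}\log(C/s).$$

The entropy integral converges, so

$$\gamma_2(\Theta,\Delta)\le C\sqrt{\rho k+d}\le C\eta\sqrt{mk}.\tag{5.4}$$

*Step 4: Uniform convergence of the extensions.* Let $F_\theta=\frac1m\sum_i\tilde f_\theta(Z_i)$. Let $\mathcal N$ be a maximal $\eta$-separated subset of $(\Theta,\Delta)$, which is finite. By (G4),

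$$\mathbb E\max_{\theta\in\mathcal N}|F_\theta-\mathbb EF_\theta|\le\frac\pi2\,\mathbb E\max_{\theta\in\mathcal N}|X_\theta|,\qquad X_\theta=\frac1{m\sqrt k}\sum_i\langle\nabla\tilde f_\theta(Z_i),R_i'\rangle,$$

where the $R_i'$ are independent copies of the $R_i$.

Given $R_1,\dots,R_m$, the process $X_\theta$ is Gaussian, with standard deviations at most $C/\sqrt{mk}\le C\eta$. Distinct points of $\mathcal N$ have $\Delta\ge\eta$. So on $\mathcal E$, eq. (5.3) bounds the increments by $C\Delta/\sqrt{mk}$. Off $\mathcal E$, they are at most $C/\sqrt{mk}\le C\Delta/(\eta\sqrt{mk})$.

By (G5) and eq. (5.4), the conditional expectation of $\max|X_\theta|$ is at most $C\eta$ on $\mathcal E$ and at most $C$ off it. Its overall expectation is therefore at most $C\eta$.

The function $\max_{\mathcal N}|F_\theta-\mathbb EF_\theta|$ is $C/\sqrt{mk}$-Lipschitz in $(R_1,\dots,R_m)$. By (G1), it is at most $C\eta$ except with probability $e^{-jk}$.

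Every $\theta$ is within $\eta$ of some $\theta'\in\mathcal N$. Eq. (5.3) gives $|F_\theta-F_{\theta'}|\le C\eta$ on $\mathcal E$. Since $\Pr\{\mathcal E^c\}\le\eta^2$, it also gives $|\mathbb EF_\theta-\mathbb EF_{\theta'}|\le C\eta$. So with probability at least $1-Ce^{-cjk}$, the event $\mathcal E$ holds and

$$\sup_{\theta\in\Theta}|F_\theta-\mathbb EF_\theta|\le C\eta.\tag{5.5}$$

*Step 5: Removing the extension.* Taking the expectation of the count in Lemma 5.1 gives $\Pr\{Z\notin\mathcal G_\theta\}\le C\eta^2$. By Lemma 3.3 and the Cauchy–Schwarz inequality, $|\mathbb EF_\theta-\mathbb Ef_\theta(Z)|\le C\eta$.

Trimming removes at least $j$ members, so by Lemma 5.1 every retained member has $\lambda_{\min}(R_iMR_i^T+\tau I)\ge ck$. If $\tau\ge\delta k$, this holds without trimming. Eq. (3.5) then gives $f_\theta(Z_i)\le C(1+|Z_ib|^2)$ for all $i\in\mathcal I$.

By Lemma 2.2(i), the values of $f_\theta$ at the at most $5j$ retained members outside $\mathcal G_\theta$ sum to at most $Cj$. These members and the discarded ones contribute at most $C\epsilon^2$ to $F_\theta$. At all other members, $f_\theta=\tilde f_\theta$. Combining these facts with eq. (5.5), we get

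$$\Big|\frac1m\sum_{i\in\mathcal I}f_\theta(Z_i)-\mathbb Ef_\theta(Z)\Big|\le C(\eta+\epsilon^2)\quad\text{for all }\theta\in\Theta.$$

Since $\mathbb Ef_\theta(Z)\ge c$, the right side is at most $\epsilon\,\mathbb Ef_\theta(Z)$ once $c_1$ and $1/C_1$ are small enough. This is eq. (5.1). □

**Proof of Lemma 5.1.** Lemma 2.2(i)–(ii) bounds $\|Z_iA^{1/2}\|$, $\|Z_iU\|$ and $|Z_ib|$ by $C$, with at most $3j$ exceptions. Write $Q=Z_iU$. We will show that each of the inequalities

$$P+QQ^T\succeq cI,\qquad D+Q^TQ\succeq cI\tag{5.6}$$

has fewer than $j$ exceptions. For both we apply Lemma 2.1 inside $L$, with $s=\delta\sqrt k/20$. Its failure probability is at most $e^{-cjk}$, because $k\ge C\log(1/\eta)$.

The first inequality is immediate if $\tau\ge\delta k/4$. Otherwise $\mathrm{Tr}\,H_+\ge(1+\delta/2)k$ by eq. (3.6). Let $\mathcal K$ consist of the corresponding sets $K=H_+^{1/2}B_2$, for which $\sigma_K(h)=|H_+^{1/2}h|$. By eq. (2.1),

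$$w^-\ge\sqrt{(1+\delta/2)k}\,\big(1-\sqrt{\rho/j}\big).$$

As $j\ge C\rho$ and $k\ge C$, Lemma 2.1(ii) gives $R_iH_+R_i^T\succeq ckI$ with fewer than $j$ exceptions. By eq. (3.6), this proves both the first inequality in eq. (5.6) and the claim about $\lambda_{\min}$.

For the second inequality, the padded coordinates form a separate identity block. Let $w$ be a unit vector on the other coordinates. We may assume $w^TDw\le(\delta/8)^2$, since otherwise there is nothing to prove. Then $Uw=HUw+Uz$, where $z=D(I+D)^{-1}w$ satisfies $|z|\le\delta/8$. So $Uw$ belongs to the set $K$ of unit vectors in $HB_2+\frac\delta8UB_2$.

Let $\mathcal K$ consist of the non-empty sets of this form. We have $\sigma_K(h)\le|Hh|+\frac\delta8|U^Th|$, with $\|H\|_F^2\le(1-\delta)k$ and $\|U\|_F^2\le2k$. Hence

$$w^+\le(1-\delta/4)\sqrt k\,\big(1+\sqrt{\rho/j}\big).$$

Lemma 2.1(i) gives $|Qw|\ge c$ for all such $w$, with fewer than $j$ exceptional indices. This proves eq. (5.6).

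Finally, take an index that is not exceptional. Suppose $\Gamma(y,w)=(\alpha,\beta)$, where $|(y,w)|=1$ and $t=|(\alpha,\beta)|\le1$. Then

$$y^TPy+w^TDw=y^T\alpha-w^T\beta\le t.$$

The matrices $P$ and $D$ are bounded and positive semi-definite, so $|Py|^2+|Dw|^2\le Ct$. Since $Qw=\alpha-Py$ and $Q^Ty=\beta+Dw$, we also get $|Qw|^2+|Q^Ty|^2\le Ct$. Now eq. (5.6) forces $t\ge c$. Thus $\|\Gamma^{-1}\|\le C$. □

## 6. Optimality

The first lower bound applies to arbitrary projections and to any way of combining them. Its proof uses the kernel argument familiar from Gelfand widths; see [14] for the widths of Schatten classes.

**Theorem 6.1 (Necessary ensemble size).** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le c$ and $2\le k\le c\epsilon\rho$, and let $Q_1,\dots,Q_m$ be any $k\times d$ matrices. Suppose some function of $(Q_iMQ_i^T)_{i\le m}$ satisfies eq. (5.1), in place of $\widehat{\mathrm{cov}}_k^-$, for all $\frac12$-regular pairs $(M,0)$ with $M\in\mathcal M_L$. Then*

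$$m\ge c\min\{\rho/\epsilon^2,\ \rho^2/k^2\}.$$

**Proof.** We only evaluate quadratic forms at vectors in $L$, so we may work in $L=\mathbb R^\rho$. Suppose the conclusion fails. Let $\mathcal V$ be the span of $I$ and the symmetric matrices that represent the entries of the maps $M\mapsto Q_iMQ_i^T$. It has an orthonormal basis consisting of $I/\sqrt\rho$ and at most $mk^2$ traceless matrices.

A uniformly random unit vector $x$ satisfies $\mathbb E(x^TWx)^2\le2\|W\|_F^2/\rho^2$ for every traceless symmetric $W$. So for some unit vector $x$, the orthogonal projection $B$ of $xx^T$ onto $\mathcal V$ has $\|B\|_F^2\le1/\rho+2mk^2/\rho^2$. Using $\|B\|_1\le\sqrt\rho\,\|B\|_F$, we obtain

$$\mathrm{Tr}\,B=1,\qquad\|B\|\le\sqrt{3c},\qquad\|B\|_1\le\sqrt{3c}\,k/\epsilon.$$

Let $B_\pm$ be the positive and negative parts of $B$. Put $t=10\epsilon$ and $\nu=\epsilon/10$, and define

$$M_1=\alpha I+tB_+,\qquad M_0=\alpha I+tB_-,\qquad M_2=M_0+txx^T,$$

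where $\alpha$ is chosen so that $\mathrm{Tr}\,M_1=\mathrm{Tr}\,M_2=k$. For small $c$ we have $0<\alpha\le k/\rho$ and $\|M_0\|,\|M_1\|\le\nu$. Since $M_2-M_1=t(xx^T-B)$ is orthogonal to $\mathcal V$, the matrices $M_1$ and $M_2$ have identical compressions.

Both are $\frac12$-regular. Indeed, for either of them $k=\mathrm{df}_1\ge k/(\|M\|+\gamma)$. Hence $\|M\|/(\|M\|+\gamma)\le\|M\|\le\frac12$, and so $\mathrm{df}_2\le k/2$.

We now separate their targets. Take $y=Rx/k$ in the inequality $x^TT_R(M_1)x\ge2y^TRx-y^TRM_1R^Ty$. Taking expectations gives

$$x^T\mathrm{cov}_k^-(M_1)x\ge2-\frac{\mathrm{Tr}\,M_1+(k+1)x^TM_1x}{k}\ge1-2\nu.$$

By sign symmetry, $\mathrm{cov}_k^-(M_0)$ is diagonal in an eigenbasis of $M_0$. Its $l$-th diagonal entry is at most $\mathbb E\,\mathrm{Tr}(RM'R^T)^{-1}$, where $M'$ is $M_0$ with the $l$-th eigenvalue set to zero. The matrix $M'/\nu$ dominates a convex combination of orthogonal projections of rank $n=\lfloor\mathrm{Tr}\,M'/\nu\rfloor\ge(k-t)/\nu-2$. Convexity and the inverse Wishart mean give

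$$\|\mathrm{cov}_k^-(M_0)\|\le\frac k{\nu(n-k-1)}\le\frac1{1-t/2-3\nu}.$$

With $q=x^TT_R(M_0)x$, the Sherman–Morrison formula gives $x^TT_R(M_2)x=q/(1+tq)$. By Jensen's inequality,

$$x^T\mathrm{cov}_k^-(M_2)x\le\frac1{1+t/2-3\nu}.$$

A common output for $M_1$ and $M_2$ would require $(1-\epsilon)(1-0.2\epsilon)(1+4.7\epsilon)\le1+\epsilon$. This is false for small $\epsilon$. □

The second term in the minimum is necessary. If the coordinates of $L$ are split into blocks of size at most $\lfloor k/2\rfloor$, then the $\mathcal O(\rho^2/k^2)$ compressions onto pairs of blocks determine $M$. Together with Theorem 5.1, this proves the third claim in Section 1.1.

The next result shows that the constant in Theorem 4.1 is exact, and that averaging needs order $d/\epsilon^2$ members for larger $k$ as well.

**Proposition 6.1.** *Let $L=\mathbb R^d$, $k\to\infty$, $k/d\to0$ and $j/d\to\beta\in(0,\infty)$, and put $n=\lceil\sqrt{kd}\rceil$. Choose a sign, with $\beta>1$ if the sign is minus. There is a rank $n$ orthogonal projection $M$, depending on $R_1,\dots,R_j$, with the first basis vector $x$ in its kernel and the following property. With probability tending to one, all but $o(j)$ of these members satisfy*

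$$x^TT_{R_i}(M)x=(1+o(1))\,(1\pm\beta^{-1/2})^{-2}\,\frac kn.$$

**Proof.** Rotate the rows of each $R_i$ so that its first column is $(|R_ix|,0,\dots,0)^T$. This does not change $T_{R_i}$, and the other columns remain independent standard Gaussian vectors. Let $h_i\in x^\perp$ be the remainder of the first row. Let $M$ project onto the left singular vectors of $[h_1,\dots,h_j]$ that belong to its $n$ largest, respectively smallest, singular values.

Since $n=o(d)$, all these singular values equal $(1+o(1))(\sqrt j\pm\sqrt d)$. This follows from the Marchenko–Pastur law and the convergence of the extreme singular values [4]. The corresponding right singular vectors span a uniformly distributed subspace of $\mathbb R^j$. Therefore $|Mh_i|^2/n\to(1\pm\beta^{-1/2})^2$ in probability.

The quantity $x^TT_{R_i}(M)x$ equals $|R_ix|^2$ divided by the squared distance from $Mh_i$ to the span of the other $k-1$ rows of $R_iM$. Given $h_1,\dots,h_j$, this span is a uniformly distributed subspace of the range of $M$. As $k/n\to0$, the squared distance is $(1+o(1))|Mh_i|^2$ in probability. Also $|R_ix|^2/k\to1$ in probability. Exchangeability and Markov's inequality complete the proof. □

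For this $M$, the ridge value with $r$ degrees of freedom is $x^T(M+\gamma I)^{-1}x=r/(n-r)$. Suppose $r/k\to\alpha\in(0,\infty)$ with $\alpha\ne1$. Then almost all $j$ members are misled when $\beta$ is just below $\alpha/(1-\sqrt\alpha)^2$. When $\beta$ is above this value and $\log(m/d)=o(k)$, eq. (4.1) holds. So the largest number of members that one matrix can mislead is

$$(1+o(1))\,\frac{dr}{(\sqrt k-\sqrt r)^2},$$

provided the ensemble has at least that many members.

Next take $j=m$ and the minus sign. The matrix $M$ is $\frac12$-regular for large $d$, and $x^T\mathrm{cov}_k^-(M)x=k/(n-k-1)$. The trimmed average exceeds this by an asymptotic factor of at least $(1-\epsilon^2)(1-\beta^{-1/2})^{-2}$. Hence eq. (5.1) fails whenever $1<\beta<\epsilon^{-2}$.

## 7. Conclusions and future work

One draw of $\mathcal O((\rho+d/k)/\epsilon^2)$ random projections reproduces the infinite ensemble for all regular covariance matrices supported on a given $\rho$-dimensional subspace. Data can therefore be compressed once and reweighted adaptively any number of times, and the guarantee holds at every iterate that is regular. For matrices on the whole space, the resulting size $\mathcal O(d/\epsilon^2)$ is optimal.

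We have not determined the best dependence on $\delta$, nor whether the condition $k\ge C\log(1/\epsilon)$ can be removed. Our proofs are specific to Gaussian projections. It would be useful to know whether sparse projections, or an explicit deterministic family of linear size, have the same uniform property.

## Appendix

**Proof of Lemma 3.3.** *First moment.* For $0\le h\le1$ we have $h/(2-h)\le(h+h^2)/2$. Applying this to the eigenvalues of $H$ gives $\mathrm{df}_1(M,2)\le(1-\delta/2)k$.

Let $K$ be the set from Lemma 3.1 with ridge parameter 2. The corresponding value $q=x^T(M+2I)^{-1}x$ is at least $1/2$. For the family consisting of $K$ alone, with $m=j=1$, eq. (3.2) gives $w^+\le\sqrt{(1-\delta/2)k}+2$. By Lemma 2.1(i) with $s=2$, for $k\ge C$ we have $\min_{u\in K}|Ru|\ge\delta\sqrt k/8$ with probability at least $1/2$.

On this event, consider any $w$ in eq. (3.1). If $|w|^2>q/4$, the objective is at least $1/8$. Otherwise, the vector $z=x-M^{1/2}w$ satisfies $z/|z|\in K$. Since $\sqrt q\le|w|+|z|$, we have $|z|^2\ge1/8$. As $\tau\le k$, it follows that $|Rz|^2/\tau\ge\delta^2/512$. Therefore $\mathbb Ef_\theta(Z)\ge\delta^2/1024$.

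*Second moment.* By eq. (3.5) and the Cauchy–Schwarz inequality, it suffices to prove

$$\mathbb E\,\lambda_{\min}(RMR^T+\tau I)^{-4}\le Ck^{-4}.$$

This is immediate if $\tau\ge\delta k/4$. Otherwise, by eq. (3.6), $2M$ dominates a convex combination of orthogonal projections of rank $n=\lfloor(1+\delta/2)k\rfloor$. The function $\lambda_{\min}^{-4}$ is convex and decreasing on positive definite matrices. So it is enough to bound $\mathbb E\|G^\dagger\|^8$ for a $k\times n$ standard Gaussian matrix $G$.

For $n-k\ge4$ and $t\ge1$, Proposition 10.4 of [12] states that

$$\Pr\Big\{\|G^\dagger\|\ge\frac{e\sqrt n}{n-k+1}\,t\Big\}\le t^{-(n-k+1)}.$$

Here $n\le2k$ and $n-k+1\ge\delta k/2$. For $k\ge C$, integration gives $\mathbb E\|G^\dagger\|^8\le Ck^{-4}$. □
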